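# A short proof of Valkonen's characterisation of strict local minimisers of differences of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short and elementary proof of Valkonen's necessary and sufficient condition for a strict local minimum of $g-h$ on $\mathbb{R}^m$, where $g$ is proper, closed and convex, and $h$ is finite and convex. The proof gives an explicit range of $\varepsilon$ for the $\varepsilon$-subdifferential inclusion in that condition.

**Keywords** Diff-convex · Strict local minimiser · $\varepsilon$-subdifferential

**Mathematics Subject Classification** 90C26 · 90C46

## 1 Introduction

Consider $f:=g-h$ on $\mathbb{R}^m$, where $g$ is a proper closed convex function and $h$ is a finite convex function. Hiriart-Urruty [3] characterised the global minimisers $\hat y$ of $f$ by the validity of

$$\partial_\varepsilon h(\hat y)\subset\partial_\varepsilon g(\hat y) \tag{1}$$

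for every $\varepsilon\ge0$. Dür [2] proved that (1) for all small $\varepsilon\geq 0$ implies local optimality, and that the converse fails in general. Bomze and Lemaréchal [1] obtained the converse for strongly convex $g$.

Strict local minimisers were characterised by Valkonen [7], improving on his thesis [6]. His condition asks that (1) hold with room to spare for all small $\varepsilon>0$, and that the region of mutual linearity of $g$ and $h$ around $\hat y$ be $\{\hat y\}$. Most of the work in [7] goes into necessity. Points are projected onto the graph of $\varepsilon\mapsto\partial_\varepsilon g(\hat y)$, the resulting normal vectors are sorted into two types, and a passage to the limit treats vanishing, bounded and unbounded normals separately. We know of no proof of the theorem other than Valkonen's.

In this note we prove the same theorem under the same assumptions, replacing that construction by a direct estimate. At a strict local minimiser, $f$ exceeds $f(\hat y)$ by a fixed amount on a small sphere around $\hat y$. For $\varepsilon$ below this amount, the required inequality holds inside the sphere by compactness, and outside it by convexity along rays. For sufficiency we keep the idea of [7] in a shortened form.

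Section 2 fixes the notation, and Sect. 3 contains the whole proof. Sections 4 and 5, which that proof does not need, recover the two other theorems of [7] by the same means. Section 6 compares the argument with earlier ones.

## 2 Definitions

The following assumption, which is that of [7], is in force throughout.

**Assumption 1** We have $f=g-h$, where $g:\mathbb{R}^m\to\mathbb{R}\cup\{\infty\}$ is convex, proper and closed (lower semicontinuous), $h:\mathbb{R}^m\to\mathbb{R}$ is convex, and $m\ge1$.

For $\varepsilon\ge0$, the set $\partial_\varepsilon g(\hat y)$ consists of the $z\in\mathbb{R}^m$ with

$$g(y)\ge g(\hat y)+\langle z,y-\hat y\rangle-\varepsilon\quad\text{for all }y\in\mathbb{R}^m.$$

We write $\partial g:=\partial_0g$, and use the same notation for $h$. As in [7], we set

$$C_\varepsilon(\hat y):=\{w\mid w+\partial_\varepsilon h(\hat y)\subset\partial_\varepsilon g(\hat y)\},$$

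and define the region of mutual linearity by

$$L(\hat y):=\{y\mid g(y)-g(\hat y)=h(y)-h(\hat y)=\langle z,y-\hat y\rangle\ \text{ for some }z\in\partial g(\hat y)\cap\partial h(\hat y)\}.$$

We call $\hat y$ a strict local minimiser if $f(y)>f(\hat y)$ for all $y\ne\hat y$ near $\hat y$. The closed ball and the sphere of radius $r$ around the origin are denoted by $B_r$ and $S_r$.

We rely on two textbook facts.

- **(F1)** A finite convex function on $\mathbb{R}^m$ is continuous and has a subgradient at every point [5, Corollary 10.1.1 and Theorem 23.4].
- **(F2)** A lower semicontinuous function that is positive on a compact set is bounded below on that set by a positive real number.

By (F1), $f$ is lower semicontinuous, and the sets $\partial_\varepsilon h(\hat y)$ are non-empty.

If $g(\hat y)=\infty$, then $\hat y$ is neither a strict local nor a global minimiser, and $L(\hat y)$ and all $C_\varepsilon(\hat y)$ are empty. The theorems below are then trivially true. Otherwise we may translate the variable and subtract constants from $g$ and $h$. In all lemmas and proofs we therefore assume

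$$\hat y=0,\qquad g(0)=h(0)=0.$$

Now $z\in\partial_\varepsilon g(0)$ means $g\ge\langle z,\cdot\rangle-\varepsilon$, likewise for $h$, and convexity gives

$$g(ty)\le t\,g(y)\quad\text{for all } y\in\mathbb{R}^m,\ t\in(0,1]. \tag{2}$$

## 3 Strict local optimality

**Theorem 1** (Valkonen [7, Theorem 1]) *Under Assumption 1, a point $\hat y\in\mathbb{R}^m$ is a strict local minimiser of $f$ if and only if $L(\hat y)=\{\hat y\}$ and, for some $\bar\varepsilon>0$,*

$$0\in\operatorname{int}C_\varepsilon(\hat y)\quad\text{for all }\varepsilon\in(0,\bar\varepsilon). \tag{SDI}$$

We prepare each direction with one lemma.

**Lemma 1** *Let $r,\bar\varepsilon\in(0,\infty)$. If $f>0$ on $B_r\setminus\{0\}$ and $f\ge\bar\varepsilon$ on $S_r$, then* (SDI) *holds with this $\bar\varepsilon$.*

*Proof* Fix $\varepsilon\in(0,\bar\varepsilon)$, and let $\sigma(y):=\sup\{\langle z,y\rangle\mid z\in\partial_\varepsilon h(0)\}$. This function is convex and positively homogeneous. It satisfies $\sigma\le h+\varepsilon$, so it is finite, hence continuous. Thus $\varphi:=g-\sigma$ is lower semicontinuous, and $\varphi+\varepsilon\ge f$.

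It follows that $\varphi\ge\bar\varepsilon-\varepsilon>0$ on $S_r$. It also follows that $\varphi+\varepsilon>0$ on $B_r$, the value at the origin being $\varepsilon$. By (F2), there is $\rho>0$ with

$$\varphi+\varepsilon\ge\rho r\ \text{ on }B_r,\qquad \varphi\ge\rho r\ \text{ on }S_r.$$

For $y\in B_r$, the first bound gives $\varphi(y)+\varepsilon\ge\rho\|y\|$. For $y\notin B_r$, put $t:=r/\|y\|$. Then (2) and the second bound give $t\varphi(y)\ge\varphi(ty)\ge\rho r$, that is, $\varphi(y)\ge\rho\|y\|$. In either case,

$$g(y)\ge\sigma(y)+\rho\|y\|-\varepsilon\ge\langle z+w,y\rangle-\varepsilon\quad\text{for all }z\in\partial_\varepsilon h(0),\ w\in B_\rho.$$

This says that $B_\rho\subset C_\varepsilon(0)$. □

**Lemma 2** *For each $y\in\mathbb{R}^m$ there are $\varepsilon\in[0,\,h(2y)-2h(y)]$ and $z\in\partial_\varepsilon h(0)$ with $h(y)=\langle z,y\rangle-\varepsilon$.*

*Proof* Take $z\in\partial h(y)$ and put $\varepsilon:=\langle z,y\rangle-h(y)$. The subgradient inequality reads $h\ge\langle z,\cdot\rangle-\varepsilon$. Evaluating it at $0$ and at $2y$ gives the two bounds on $\varepsilon$, and the inequality itself says that $z\in\partial_\varepsilon h(0)$. □

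*Proof (Theorem 1)* First note that (SDI) gives $\partial h(0)\subset\partial_\varepsilon h(0)\subset\partial_\varepsilon g(0)$ for all small $\varepsilon>0$. Letting $\varepsilon\searrow0$, we see that

$$\text{(SDI) implies }\ \partial h(0)\subset\partial g(0). \tag{3}$$

*Necessity.* Choose $r>0$ with $f>0$ on $B_r\setminus\{0\}$. By (F2), $f\ge\bar\varepsilon$ on $S_r$ for some $\bar\varepsilon>0$, so Lemma 1 gives (SDI). Since $\partial h(0)\neq\emptyset$, (3) shows that $0\in L(0)$. If $y\in L(0)$, with associated subgradient $z$, then

$$g(ty)\le t\,g(y)=\langle z,ty\rangle\le h(ty)\quad\text{for all }t\in(0,1].$$

Thus $f(ty)\le0$ for these $t$, which forces $y=0$.

*Sufficiency.* By the continuity of $h$, all $y$ near the origin satisfy $h(2y)-2h(y)<\bar\varepsilon$. Fix such a $y\ne0$, and take $\varepsilon\in[0,\bar\varepsilon)$ and $z$ from Lemma 2.

If $\varepsilon>0$, then (SDI) gives $z+ty\in\partial_\varepsilon g(0)$ for some $t>0$, whence

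$$g(y)\ge\langle z+ty,y\rangle-\varepsilon=h(y)+t\|y\|^2>h(y).$$

If $\varepsilon=0$, then $z\in\partial h(0)\subset\partial g(0)$ by (3), so $g(y)\ge\langle z,y\rangle=h(y)$. Equality would put $y$ in $L(0)=\{0\}$. Hence $f(y)>0$ in both cases. □

*Remark 1* The interval $(0,\bar\varepsilon)$ in Lemma 1 cannot be enlarged in general. As in [7, Example 3], take $m=1$ and $g(y)=|y|$, with $h(y)=y^2/4$ for $|y|\le2$ and $h(y)=|y|-1$ otherwise. The lemma applies with $r=2$ and $\bar\varepsilon=1$. However, $\partial_1h(0)=\partial_1g(0)=[-1,1]$, so $C_1(0)=\{0\}$.

## 4 Non-strict local optimality

The same passage from a ball to the whole space handles non-strict minimisers. The sufficiency part of the next result is due to Dür [2].

**Theorem 2** ([7, Theorem 2]) *Under Assumption 1, $\hat y$ is a local minimiser of $f$ if, for some $\bar\varepsilon>0$, the inclusion* (1) *holds for all $\varepsilon\in[0,\bar\varepsilon)$. The converse is true when $L(\hat y)=\{\hat y\}$.*

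*Proof* *Sufficiency.* For $y$ near the origin, the pair from Lemma 2 has $\varepsilon<\bar\varepsilon$. Hence $z\in\partial_\varepsilon g(0)$, and $g(y)\ge\langle z,y\rangle-\varepsilon=h(y)$.

*Necessity.* Let $f\ge0$ on $B_r$, and suppose that the condition fails. Then there are $\varepsilon_k\to0$, $z_k\in\partial_{\varepsilon_k}h(0)$ and $y_k$ with

$$g(y_k)<\langle z_k,y_k\rangle-\varepsilon_k\le h(y_k).$$

In particular $y_k\notin B_r$, so by (2) the points $u_k:=ry_k/\|y_k\|\in S_r$ satisfy $g(u_k)<\langle z_k,u_k\rangle$. Moreover $r\|z_k\|\le\max_{S_r}h+\varepsilon_k$. Along a subsequence, therefore, $u_k\to u\in S_r$ and $z_k\to z\in\partial h(0)$. Lower semicontinuity gives

$$g(u)\le\langle z,u\rangle\le h(u)\le g(u).$$

Finally, $g\ge h\ge\langle z,\cdot\rangle$ on $B_r$, so $g\ge\langle z,\cdot\rangle$ everywhere by (2). Thus $z\in\partial g(0)$ and $0\neq u\in L(0)$, a contradiction. □

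## 5 Uniqueness of global minimisers

Because Lemma 1 specifies $\bar\varepsilon$, the global result follows at once. Recall that $f$ is level-bounded if $\{y\mid f(y)\le c\}$ is bounded for each $c\in\mathbb{R}$.

**Theorem 3** ([7, Theorem 3]) *Under Assumption 1, $\hat y$ is the unique global minimiser of $f$ if $L(\hat y)=\{\hat y\}$ and* (SDI) *holds with $\bar\varepsilon=\infty$. The converse is true when $f$ is level-bounded.*

*Proof* With $\bar\varepsilon=\infty$, the sufficiency proof of Theorem 1 applies to every $y\ne0$. Conversely, let $f$ be level-bounded and positive away from the origin. Theorem 1 gives $L(0)=\{0\}$. For each real $\bar\varepsilon>0$ we have $f\ge\bar\varepsilon$ on $S_r$ once $r$ is large, so Lemma 1 gives (SDI) for every $\bar\varepsilon$. □

## 6 Discussion of related proofs

The three theorems, the sets $C_\varepsilon$ and $L$, and the example in Remark 1 come from [7]. So does the plan of the sufficiency proof of Theorem 1: a subgradient at $y$ is viewed as an $\varepsilon$-subgradient at $\hat y$, and the case $\varepsilon=0$ is treated apart [7, Lemma 3]. Lemma 2 is the classical transportation formula for subgradients [4], together with an explicit bound on $\varepsilon$. Our only change in this direction is to evaluate one subgradient inequality at $y$, in place of the estimates for suprema over $\varepsilon$ in [7].

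The main simplification is Lemma 1. It replaces Lemmas 1 and 2 of [7] and the limiting argument that follows them, and it involves no projections, normal cones, subsequences or dual representation of $g$. Its use of (2) is the familiar argument that a local minimum of a convex function is global. Here that argument is applied to $g-\sigma$, which need not be convex but still satisfies (2).

The closest other work is [1]. Its stated results concern non-strict local optimality, under strong convexity of $g$ or in terms of perturbed $\varepsilon$-subdifferentials. Our comparison with [1] is limited to those statements, and does not extend to its proofs.
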